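# Structured Variational Methods under a Message Budget: Optimal Tradeoff and a Two-Thirds Law on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract** – Structured variational methods run belief propagation on some links of a network and cheaper mean field updates on the others. We ask where belief propagation should be placed when only a fraction $p$ of the links can afford it. We consider the homogeneous Gaussian model with precision matrix $\varepsilon I+\Delta$, where $\Delta$ is the graph Laplacian, under synchronous updates with converged variances. On regular networks of degree at least three, no structure has a convergence time below the linear interpolation between the two pure methods. On tori of dimension at least two, we determine the least possible excess over this line up to constant factors, uniformly in $p$, $\varepsilon$ and the network size, whenever an explicit length scale exceeds a constant. For fixed $p$, small $\varepsilon$ and a large torus, the mean width of the regions in every optimal structure is of order $\xi^{2/3}$, where $\xi=\varepsilon^{-1/2}$ is the correlation length. This is the law that governs domains in diblock copolymers. On tori much smaller than $\xi$, we show that the excess time is asymptotically a discrete Ohta–Kawasaki energy.

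## I. INTRODUCTION

A network that performs inference by message passing pays both for the number of iterations and for the messages sent in each. Belief propagation (BP) needs fewer iterations than the mean field (MF) method, but its messages are more expensive. The structured mean field (SMF) method of Zhang and Dai [1], developed further in [2], uses BP inside clusters and MF between them. In [1] a torus is tiled by equal squares, and the size of the squares sets the balance between speed and communication.

That choice ties the geometry of the clusters to the budget. It is natural to separate the two: *among all structures that send the same number of messages per iteration, which converges fastest?*

For pure Gaussian BP, convergence is well understood through walk-sums [3], and regular graphs are analyzed in [4]. The rate is the spectral radius of a weighted non-backtracking matrix, and for attractive models it is at least as good as that of MF [5]. Sharper upper bounds are given in [6]. For hybrids, a free energy formulation is developed in [7], and minimum cuts are proposed in [8] to improve the accuracy of the approximation. We know of no earlier result that optimizes the convergence time over all structures within a budget.

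We find that two effects compete. Each gateway node, where the two kinds of links meet, causes a fixed loss, and this favors large regions. But the error lingers wherever MF links are concentrated, and this favors small regions. Consider the homogeneous model on the 2-d $n\times n$ torus with correlation length $n$ and fixed $0<p<1$. Our results give the optimal convergence time
$$(4-2p)n^2+\Theta(n^{4/3}),$$
and show that the regions in an optimal structure have mean width $\Theta(n^{2/3})$. At the same budget, a tiling by equal squares is slower by order $n^2$.

The main step converts the non-reversible mixed iteration into a symmetric eigenvalue problem, in which the two effects appear as separate terms. The elimination we use adapts the one behind the weighted Ihara–Bass formula [9]. The resulting competition is that of the Ohta–Kawasaki model [10], where the two-thirds law [10][11] and its logarithmic correction in two dimensions [12] are known. Our test functions are discrete versions of constructions from that literature [11][13][14]. The contribution here is to show that these laws govern the design of a message passing algorithm.

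Section II specifies the iteration and the design problem. Section III derives a formula for the convergence time and a lower bound on regular graphs. Section IV treats the design problem on the torus, and Section V concludes.

## II. STRUCTURED VARIATIONAL METHODS AND PROBLEM FORMULATION

### A. Structured Variational Methods

Let $G=(V,E)$ be a connected simple $D$-regular graph with $N$ nodes and $D\ge3$. Write $\partial i$ for the set of neighbors of $i$, $\Delta$ for the Laplacian, and $\mathcal E(u)=\sum_{ij\in E}(u_i-u_j)^2$. The posterior is Gaussian with precision matrix
$$J=\varepsilon I+\Delta,\qquad 0<\varepsilon\le1,$$
and mean $J^{-1}h$. This models a smooth field observed in strong noise.

A *structure* is the set $F\subseteq E$ of links that run BP. It is a *clustering* if it consists of all links inside the parts of a partition of $V$, with singletons allowed. The variance messages satisfy
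$$g_{ij}=\Big(D+\varepsilon-\sum_{k\in\partial i\setminus j}a_{ki}\Big)^{-1},\qquad a_{ij}=g_{ij}\mathbf 1_{ij\in F}.\tag{1}$$
As in [1], we assume that they have converged, and we take the limit reached from $a=0$. Put $g_i=(D+\varepsilon-\sum_{k\in\partial i}a_{ki})^{-1}$. The mean messages and the estimates are
$$x_{ij}^{(t+1)}=g_{ij}\Big(h_i+\sum_{k\in\partial i}x_{ki}^{(t)}-\mathbf 1_{ij\in F}\,x_{ji}^{(t)}\Big),\qquad \mu_i^{(t+1)}=g_i\Big(h_i+\sum_{k\in\partial i}x_{ki}^{(t)}\Big).\tag{2}$$

On $F$ this is Gaussian BP. Off $F$ we have $x_{ij}=\mu_i$, so a node adds the current estimates of its outside neighbors to its original observation. There is one BP round per exchange. Backtracking is forbidden exactly on $F$, as in the mixed vertex-edge process of [1].

### B. Convergence Time and Message Budget

Let $B$ be the nonnegative matrix acting on $x^{(t)}$ in (2), and let $\rho$ be its spectral radius. We show below that $\rho<1$. The *convergence time* is
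$$T(F)=\rho/(1-\rho).$$
It differs by less than one from $1/\log(1/\rho)$, the asymptotic number of iterations needed to reduce the worst-case error by a factor $e$.

The *density* of $F$ is $|F|/|E|$. In the accounting of [1], a BP message carries two numbers and an MF message carries one. A structure of density $p$ therefore sends $2|E|(1+p)$ numbers per iteration, and the design problem is to find
$$T^*(p)=\min\{T(F):|F|\le p|E|\}.$$

Let $\alpha$ be the smaller root of $(D-1)\alpha^2-(D+\varepsilon)\alpha+1=0$. Then $0<\alpha<1/(D-1)$ and $(1-\alpha)(1-(D-1)\alpha)=\varepsilon\alpha$. For $F=\emptyset$ and $F=E$, the matrix $B$ has constant row sums $D/(D+\varepsilon)$ and $(D-1)\alpha$ respectively. Hence
$$T_{\rm MF}=\frac D\varepsilon,\qquad T_{\rm BP}=\frac{(D-1)(1-\alpha)}{\varepsilon}\in\Big[\frac{D-2}\varepsilon,\frac{D-2}\varepsilon+1\Big].$$
Our benchmark is the line
$$T_p=(1-p)T_{\rm MF}+pT_{\rm BP}=(D-2p)/\varepsilon+O(1).$$

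Let $f_i$ be the number of links of $F$ at node $i$. The set of *gateways* is $\Gamma=\{i:0<f_i<D\}$. We write $m=\min\{p,1-p\}$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $D$, except where $p$ is said to be fixed.

## III. CONVERGENCE RATE OF THE MIXED PROCESS

We first show that the variances deviate from their pure BP value at every gateway, and that the deviation decays quickly with distance.

**Lemma 1:** For $ij\in F$,
$$\frac1{D+1}\le a_{ij}\le\alpha,\qquad \alpha-a_{ij}\le2^{-\operatorname{dist}(i,\Gamma)}.$$
If in addition $i\in\Gamma$, then $\alpha-a_{ij}\ge(D+1)^{-3}$.

*Proof:* By induction, the iterates of (1) from zero increase and stay below $\alpha$. This gives the first bounds. Comparing $1/a_{ij}$ with $1/\alpha=D+\varepsilon-(D-1)\alpha$ gives
$$\alpha-a_{ij}=\alpha a_{ij}\sum_{k\in\partial i\setminus j}(\alpha-a_{ki}).$$
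If $i\in\Gamma$, one summand equals $\alpha$, which proves the last claim. If $i\notin\Gamma$, all links at $i$ belong to $F$. The right side is then at most half the largest summand, since $(D-1)\alpha^2\le1/2$. Iterating this inequality proves the decay. $\square$

Set $z_0=1+1/T_{\rm MF}$ and $z_1=1+1/T_{\rm BP}=1/((D-1)\alpha)$, so that $z_0<z_1\le2$. For $0<z\le z_1$ and $a,b\in[0,\alpha]$, define
$$\kappa_z(a,b)=\frac{z(1-ab)}{1-z^2ab},\qquad \psi_z(a,b)=\frac{(1+z)b(1-za)}{1-z^2ab},\qquad \Psi_z(a,b)=\psi_z(a,b)+\psi_z(b,a).$$
Since $za,zb\le1/2$, we have $\kappa_z>0$ and $0\le\psi_z\le1$. For $z\ge1$ we also have
$$1\le\kappa_z\le3,\qquad \frac{\partial\Psi_z}{\partial a}=\frac{(1+z)(1-zb)^2}{(1-z^2ab)^2}\ge\frac12.\tag{3}$$
Put
$$K(u)=\sum_{ij\in E}\kappa_z(a_{ij},a_{ji})(u_i-u_j)^2,\qquad U_i=\sum_{j\in\partial i}\psi_z(a_{ij},a_{ji}).$$
Finally, let $\sigma(z)=\psi_z(\alpha,\alpha)=(1+z)\alpha/(1+z\alpha)$ and $\sigma_1=\sigma(z_1)$. Then $\sigma(z)\ge\alpha$, $0<\sigma'(z)<1$, and
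$$D\sigma_1=1+(D-1)\alpha=D-\varepsilon T_{\rm BP},\qquad \varepsilon T_p=D-pD\sigma_1.\tag{4}$$

**Lemma 2:** For every $F$, the estimates in (2) converge to $J^{-1}h$, and $T=T(F)$ lies in $[T_{\rm BP},T_{\rm MF}]$. With $K$ and $U$ evaluated at $z=1+1/T$,
$$\varepsilon T-D=\max_{\|u\|_2=1}\Big\{-\sum_iU_iu_i^2-TK(u)\Big\}.\tag{5}$$

*Proof:* Fix $0<z\le z_1$. Suppose that $x=zBx$, and set $u_i=g_i\sum_kx_{ki}$. For a link $ij$, write $a=a_{ij}$ and $b=a_{ji}$. Whether or not $ij\in F$, we have $g_{ij}=(1-ab)g_i$. Therefore
$$x_{ij}+za\,x_{ji}=z(1-ab)u_i,\qquad x_{ji}+zb\,x_{ij}=z(1-ab)u_j,$$
and so
$$x_{ji}=\kappa_z(a,b)(u_j-zb\,u_i).\tag{6}$$
Substitute (6) into $u_i/g_i=\sum_jx_{ji}$ and use the identity
$$1-b-\kappa_z(a,b)(1-zb)=-(z-1)(1-\psi_z(a,b)).$$
The result is $H(z)u=0$, where $H(z)$ is the symmetric matrix with quadratic form
$$K(u)+\sum_i\big[\varepsilon-(z-1)(D-U_i)\big]u_i^2.\tag{7}$$
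Conversely, if $H(z)u=0$, then (6) defines a solution of $x=zBx$ with $g_i\sum_kx_{ki}=u_i$. Thus $1/z$ is an eigenvalue of $B$ if and only if $H(z)$ is singular.

Since $0\le U_i\le D$, the form (7) is positive definite for $z<z_0$. At $z=z_1$, (3) gives $\sum_iU_i\le DN\sigma_1$. By (4), the form is then nonpositive on constant vectors. Hence the first $z$ at which $H(z)$ is singular lies in $[z_0,z_1]$, and the least eigenvalue of $H(z)$ is zero there. By the Perron–Frobenius theorem, this $z$ equals $1/\rho$. Multiplying (7) by $T=1/(z-1)$ proves (5).

In particular $\rho<1$, so (2) converges. The same elimination at $z=1$, with $h$ included, shows that the limit satisfies $H(1)\mu=h$. Finally, $H(1)=J$. $\square$

From now on $z=1+1/T(F)$ and $\sigma=\sigma(z)$. Define
$$R_i=\sigma f_i-U_i.$$
Then $\sum_iR_i=\sum_{ij\in F}[\Psi_z(\alpha,\alpha)-\Psi_z(a_{ij},a_{ji})]$. Lemma 1, together with (3) and the bounded derivatives of $\psi_z$, gives
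$$\sum_iR_i\ge\frac{|\Gamma|}{2(D+1)^3},\qquad |R_i|\le C\,2^{-\operatorname{dist}(i,\Gamma)}.\tag{8}$$

For any $p\in[0,1]$, define the normalized excess time and the potential
$$X=\varepsilon(T(F)-T_p),\qquad W_i=\sigma(pD-f_i)+R_i.$$
By (4) and (5),
$$X=pD(\sigma_1-\sigma)+\max_{\|u\|_2=1}\Big\{\sum_iW_iu_i^2-TK(u)\Big\}.\tag{9}$$
The first term is small. Since $T\ge T_{\rm BP}\ge1/\varepsilon$, we have
$$z_1-z\le\varepsilon^2(T-T_{\rm BP})=\varepsilon\big(X+(1-p)D\sigma_1\big),$$
and therefore
$$0\le pD(\sigma_1-\sigma)\le C\varepsilon(|X|+m).\tag{10}$$

**Theorem 1:** On a connected $D$-regular graph with $D\ge3$, and for $0<\varepsilon\le1$, every structure of density $p$ satisfies
$$T(F)\ \ge\ (1-p)T_{\rm MF}+pT_{\rm BP}+\frac{|\Gamma|}{2(D+1)^3\,\varepsilon N}.$$

*Proof:* Take $u$ constant in (9). Since $\sum_i(pD-f_i)=0$, the claim follows from (8) and (10). $\square$

Suppose that one iteration costs $e_0>0$ per MF link and $e_1>0$ per BP link. By Theorem 1 and the AM–GM inequality,
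$$\big((1-p)e_0+pe_1\big)\,T(F)\ \ge\ (e_0T_{\rm MF})^{1-p}(e_1T_{\rm BP})^p .$$
Whatever the prices, total communication in this model is thus minimized by a pure method. Mixed structures are useful when the budget applies to each iteration, which is the case studied next.

## IV. PERFORMANCE-COMPLEXITY ANALYSIS ON THE TORUS

Let $G=\mathbb Z_n^d$ with $d\ge2$ and $n\ge3$, so that $D=2d$ and $N=n^d$. Summing (8) gives
$$\sum_i|R_i|\le C|\Gamma|.\tag{11}$$
Define $\Lambda=\log(1/m)$ if $d=2$, and $\Lambda=1$ if $d\ge3$.

The *minority type* of link is BP if $p\le1/2$ and MF otherwise. Let $\chi_i$ be the fraction of links at $i$ that are of this type. Then
$$W_i=\pm\sigma D(\chi_i-m)+R_i,\tag{12}$$
with the plus sign when the minority type is MF.

For a structure of density $p\in(0,1)$, we have $\sum_i\chi_i=mN$. Its *mean width* is the volume-to-boundary ratio
$$\ell=\ell(F)=mN/|\Gamma|.$$
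Separated cubes or slabs of thickness $r$ have mean width of order $r$.

### A. Lower Bound for Arbitrary Structures

We need a slowly varying function that detects the minority regions. In two dimensions we use the covering construction of [13][14].

**Lemma 3:** Every structure of density $p\in(0,1)$ has $\ell\le C(mN)^{1/d}$. If $\ell\ge32D$, there is a function $\varphi:V\to[0,1]$ with
$$\sum_i(\chi_i-m)\varphi_i\ge\frac{mN}4,\qquad \mathcal E(\varphi)\le\frac{CmN}{\Lambda\ell^2}.\tag{13}$$

*Proof:* Since $mN\ge1/d$, we may assume $\ell\ge32D$ for both claims. Outside $\Gamma$, the function $\chi$ takes values in $\{0,1\}$ and agrees at adjacent nodes. Hence
$$\sum_i\chi_i^2\ge mN-|\Gamma|,\qquad \sum_{ij\in E}|\chi_i-\chi_j|\le D|\Gamma|.$$
The second bound gives $\|\chi(\cdot+y)-\chi\|_1\le\|y\|_\infty D|\Gamma|$ for every translation $y$. Averaging over all translations,
$$mN/2-|\Gamma|\le\sum_i(\chi_i-m)\chi_i\le\|\chi-m\|_1\le nD|\Gamma|/2.$$
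Thus $\ell\le2nD$. Put $r=\lfloor\ell/(16D)\rfloor$, so that $\ell/(32D)\le r\le n/8$.

Let $\phi_i$ be the average of $\chi$ over the cube of side $2r+1$ centered at $i$. Then $\|\phi-\chi\|_1\le mN/16$, and so
$$\sum_i\chi_i\phi_i\ge mN-|\Gamma|-mN/16\ge3mN/4.$$
In particular some $\phi_i$ is at least $3/4$. Therefore $(2r+1)^d\le4mN/3$, which proves the first claim.

Across any link, $\phi$ changes by at most $1/(2r+1)$, and the absolute changes sum to at most $D|\Gamma|$. Hence $\mathcal E(\phi)\le CmN/\ell^2$. Also $m\sum_i\phi_i\le mN/2$. Thus $\varphi=\phi$ satisfies (13) when $d\ge3$, and when $d=2$ with $m$ bounded below by a constant.

It remains to treat $d=2$ and small $m$. Let $Z=\{i:\phi_i\ge1/2\}$. Then
$$\sum_{i\notin Z}\chi_i\le|\Gamma|+2\|\phi-\chi\|_1\le mN/4.$$
Choose a maximal set $Z_0\subseteq Z$ whose points are more than $2r$ apart in the sup distance. The averaging squares around these points are disjoint, so $|Z_0|\le mN/r^2$.

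Put $r'=2rm^{-1/4}$. Let $\zeta(x)$ equal $1$ for $x\le2r$, equal $\log(r'/x)/\log(r'/(2r))$ for $2r\le x\le r'$, and vanish beyond $r'$. Define
$$\varphi_i=\max_{y\in Z_0}\zeta(\|i-y\|_\infty).$$
By maximality, $\varphi=1$ on $Z$. Its support has at most $C\sqrt m\,N\le N/2$ nodes. These two facts give the first part of (13). At most $Ck$ links join distance $k$ to distance $k+1$ from a given point, so
$$\mathcal E(\varphi)\le|Z_0|\sum_{2r\le k\le r'}\frac{Ck}{(k\Lambda)^2}\le\frac{CmN}{\Lambda\ell^2}.\qquad\square$$

**Lemma 4:** Every structure of density $p\in(0,1)$ satisfies
$$X\ge c\,m\Big(\frac1\ell+\min\{1,\varepsilon\Lambda\ell^2\}\Big).$$

*Proof:* Theorem 1 gives $X\ge cm/\ell$. This suffices when $\ell$ is bounded, so assume that $\ell$ exceeds a large constant.

Take $\varphi$ from Lemma 3 and let $u=(1\pm\theta\varphi)^{1/2}$, with the sign from (12) and $0<\theta\le1/2$. Since $\sum_iW_i=\sum_iR_i\ge0$, (11)–(13) give
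$$\sum_iW_iu_i^2\ge\theta\big(\sigma DmN/4-C|\Gamma|\big)\ge c\,\theta mN.$$
By (3), (13) and $T\le D/\varepsilon$,
$$TK(u)\le\frac{C\theta^2mN}{\varepsilon\Lambda\ell^2}.$$
Choose $\theta$ to be a small constant times $\min\{1,\varepsilon\Lambda\ell^2\}$. Since $\|u\|_2^2\le2N$, (9) and (10) yield $X\ge c\,\theta m$. Averaging the two lower bounds proves the lemma. $\square$

### B. A Matching Construction

We will place one compact minority region in each cell of a grid. The following inequality controls a single cell. Here $\mathcal E_Q$ counts only the links of the box $Q$.

**Lemma 5:** Let $Q\subset\mathbb Z^d$ be a box with side lengths in $[L/2,2L]$, where $L\ge1$, and let $0<m\le1/2$. Suppose that $|Y_i|\le A$ and $\sum_Q|Y_i|\le Am|Q|$. Then every $w$ with mean zero on $Q$ satisfies
$$\sum_Q|Y_i|w_i^2\le CA\,\Lambda\,m^{2/d}L^2\,\mathcal E_Q(w).$$

*Proof:* The Laplacian of the box has an orthonormal eigenbasis of products of cosines, indexed by nonnegative integer vectors $k$. The eigenvalues are at least $|k|^2/L^2$, and the squared entries of the eigenvectors are at most $2^d/|Q|$.

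Write $w=w'+w''$, where $w'$ contains the modes with $0<|k|\le m^{-1/d}$. Then $\|w''\|_2^2\le m^{2/d}L^2\mathcal E_Q(w)$. By the Cauchy–Schwarz inequality,
$$\|w'\|_\infty^2\le\frac{2^dL^2}{|Q|}\,\mathcal E_Q(w)\sum_{0<|k|\le m^{-1/d}}|k|^{-2}\le\frac{C\Lambda m^{2/d}L^2}{m|Q|}\,\mathcal E_Q(w).$$
Apply the bound on $\sum_Q|Y_i|$ to $w'$, and the bound on $|Y_i|$ to $w''$. $\square$

**Lemma 6:** There is a constant $c_1>0$ with the following property. If $0<p<1$, $1\le r\le(mN)^{1/d}$ and $\varepsilon\Lambda r^2\le c_1$, then some clustering with $|F|\le p|E|$ satisfies
$$\varepsilon(T(F)-T_p)\le C\,m\Big(\frac1r+\varepsilon\Lambda r^2\Big).$$

*Proof:* Let $q=\lfloor nm^{1/d}/r\rfloor$ and $L=n/q$, so that $r\le m^{1/d}L\le2r$. Divide the torus into a grid of $q^d$ cells with sides $\lfloor L\rfloor$ or $\lceil L\rceil$. In a cell $Q$ with sides $L_1,\dots,L_d$, place a box, called a droplet, as follows.

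- If $p\le1/2$, its sides are $\lfloor m^{1/d}L_k\rfloor$. Each nonempty droplet is a cluster, and all other nodes are singletons.
- If $p>1/2$, its sides are $\lceil m^{1/d}L_k\rceil$. Droplet nodes are singletons, and all other nodes form one cluster.

Assign to each node its $d$ links in the positive coordinate directions. In the first case, every BP link is assigned to a droplet node. In the second, every link assigned to a droplet node is an MF link. The direction of rounding gives $|F|\le p|E|$ in both cases.

We next estimate $W$ on a cell. Its droplet has volume $m|Q|+O(r^{d-1})$, and $m|Q|=\Theta(r^d)$. Call a node exceptional if it lies on, or is adjacent to, the surface of a droplet. Each cell contains $O(r^{d-1})$ exceptional nodes. All gateways are exceptional, and at nonexceptional nodes $\chi$ is the indicator of the droplets. At most $C(k+1)^d$ cells lie within distance $k$ of $Q$, so (8) gives
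$$\sum_{i\in Q}|R_i|\le C\sum_{j\in\Gamma}2^{-\operatorname{dist}(j,Q)/2}\le Cr^{d-1}.$$
By (12), the mean $W_Q$ of $W$ on $Q$ is therefore $O(m/r)$. Moreover, $Y=W-W_Q$ satisfies the hypotheses of Lemma 5 with $A=C$.

On $Q$, write $u=\bar u+w$, where $w$ has mean zero. By the Cauchy–Schwarz inequality and Lemma 5,
$$\begin{aligned}\sum_QY_iu_i^2&=2\bar u\sum_QY_iw_i+\sum_QY_iw_i^2\\
&\le C|\bar u|\big(m|Q|\Lambda r^2\mathcal E_Q(u)\big)^{1/2}+C\Lambda r^2\mathcal E_Q(u)\\
&\le Cm\,\varepsilon\Lambda r^2\sum_Qu_i^2+\varepsilon^{-1}\mathcal E_Q(u),\end{aligned}$$
provided that $c_1$ is small. Sum over the cells and use $TK(u)\ge\varepsilon^{-1}\sum_Q\mathcal E_Q(u)$. The maximum in (9) is then at most $Cm(1/r+\varepsilon\Lambda r^2)$.

Finally, $X\ge0$ by Theorem 1, since $T_p$ decreases in $p$. Also $\varepsilon\le C\varepsilon\Lambda r^2\le Cc_1$. The term bounded in (10) can thus be absorbed when $c_1$ is small. $\square$

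### C. The Optimal Tradeoff

Lemmas 4 and 6 meet at the length
$$\ell^*=\min\big\{(mN)^{1/d},\ (\varepsilon\Lambda)^{-1/3}\big\}.$$

**Theorem 2:** For each $d\ge2$ there is a constant $\ell_0$ such that the following holds on $\mathbb Z_n^d$, for all $n\ge3$, $0<\varepsilon\le1$ and $0<p<1$ with $\ell^*\ge\ell_0$:
$$T^*(p)=(1-p)T_{\rm MF}+pT_{\rm BP}+\Theta\Big(\frac{m}{\varepsilon\,\ell^*}\Big).$$
The upper bound is attained by a clustering. Every optimal structure has mean width $\Theta(\ell^*)$. All constants depend only on $d$.

*Proof:* We have $\varepsilon\Lambda(\ell^*)^2\le1/\ell^*$. For large $\ell_0$, Lemma 6 applies with $r=\ell^*$ and gives
$$\varepsilon(T^*(p)-T_p)\le Cm/\ell^*.$$

Let $F$ be optimal, with density $p'\le p$. By (4) and Theorem 1,
$$p-p'\le\varepsilon(T_{p'}-T_p)\le Cm/\ell^*\le m/2.$$
Hence $0<p'<1$, and replacing $p$ by $p'$ changes $m$ and $\Lambda$ by bounded factors. Since $T_{p'}\ge T_p$, Lemma 4 gives
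$$c\,m\Big(\frac1\ell+\min\{1,\varepsilon\Lambda\ell^2\}\Big)\le\varepsilon(T^*(p)-T_p)\le\frac{Cm}{\ell^*}.\tag{14}$$
In particular $\ell\ge c\,\ell^*$.

If $\ell^*=(mN)^{1/d}$, Lemma 3 gives $\ell\le C\ell^*$. Otherwise $\varepsilon\Lambda=(\ell^*)^{-3}$. For large $\ell_0$ the minimum in (14) cannot equal $1$, and again $\ell\le C\ell^*$. The first term of (14) now gives the lower bound on $T^*(p)$. $\square$

For fixed $p$ and $n\ge\xi^{2/3}$, the optimal width is of order $\xi^{2/3}$ in every dimension $d\ge2$. Taking $d=2$ and $\varepsilon=n^{-2}$ gives the example in Section I. When $p$ is close to $1$, the construction collects the MF links into compact islands inside one large cluster.

In comparison, the $s\times s$ tiling of [1], with $2\le s\le n/2$, has $m=s/n$ and $|\Gamma|\ge2mN$. By Theorem 1 its excess time is at least $cm/\varepsilon$. In the range of Theorem 2, this is at least $c\,\ell^*$ times the optimal excess at the same budget.

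Note also that for $d=2$ and $\varepsilon=n^{-2}$, Lemma 2 places every $T(F)$ between $2n^2$ and $4n^2$. The bound $O(s^{1/2}n^{3/2})$, stated in [1] for the mixing time of an associated chain, therefore does not carry over to iteration (2).

### D. The Excess Time as a Pattern Energy

On tori much smaller than $\xi$, we can evaluate the excess time of every structure, including its leading constant. For $v$ with mean zero, let $\|v\|_{-1}^2=\langle v,\Delta^{-1}v\rangle$. Define
$$P(F)=\sum_{ij\in F}\big[\Psi_1(\alpha,\alpha)-\Psi_1(a_{ij},a_{ji})\big],$$
where $\Psi_1$ denotes $\Psi_z$ at $z=1$. By Lemma 1 and (3), the summands decay exponentially away from $\Gamma$, and $P(F)=\Theta(|\Gamma|)$. Thus $P$ is a weighted perimeter.

**Theorem 3:** Let $d\ge2$, and let $\eta=n\sqrt\varepsilon$ be smaller than a constant depending on $d$. Uniformly over structures on $\mathbb Z_n^d$ of any density $p\in(0,1)$,
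$$T(F)-T_p=\frac{1+O(\eta)}{N}\left[\frac{P(F)}{\varepsilon}+\frac{4}{D-2p}\,\Big\|\frac fD-p\Big\|_{-1}^2\right].$$

*Proof:* Since $z=1+O(\varepsilon)$, the formula for $\kappa_z$ together with (3) and (4) gives
$$K=(1+O(\varepsilon))\mathcal E,\qquad \sum_iR_i=(1+O(\varepsilon))P,\qquad \sigma D=2+O(\varepsilon).$$
Let $\bar R$ be the mean of $R$. Then $Y=W-\bar R$ is bounded and has mean zero. For $w$ with mean zero, the Poincaré inequality gives
$$\Big|\sum_iY_iw_i^2\Big|\le Cn^2\mathcal E(w)\le C\eta^2T\mathcal E(w).$$
Hence, for $u=\bar u+w$,
$$\sum_iY_iu_i^2-TK(u)=2\bar u\langle Y,w\rangle-(1+O(\eta^2))\,T\mathcal E(w).$$
Completing the square bounds this above by $(1+C\eta^2)\bar u^2\|Y\|_{-1}^2/T$, and $\bar u^2\le\|u\|_2^2/N$. For a lower bound, take $\bar u=1$ and $w=\Delta^{-1}Y/T$, for which $\|w\|_2^2\le C\eta^4N$. The maximum in (9) therefore equals
$$\bar R+(1+O(\eta^2))\frac{\|Y\|_{-1}^2}{TN}.$$

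Put $v=f/D-p$, so that $Y=-\sigma Dv+(R-\bar R)$. By (8) and (11), $\|R-\bar R\|_{-1}^2\le Cn^2P$. Expanding the square and bounding the cross term by the AM–GM inequality gives
$$\frac{\|Y\|_{-1}^2}T=(1+O(\eta))\frac{4\|v\|_{-1}^2}T+O(\eta P).$$

We have $|1/T-1/T_p|\le\varepsilon X$ and $\|v\|_{-1}^2\le Cn^2N$. Replacing $T$ by $T_p=(1+O(\varepsilon))(D-2p)/\varepsilon$ therefore changes the resulting expression for $X$ by $O(\eta^2X)$. Finally, Lemma 3 gives $mN\le Cn|\Gamma|$, so the term in (10) is $O(\eta^2X+\eta P/N)$. Substituting these estimates into (9) and absorbing the multiples of $X$ proves the claim. $\square$

The bracket is a perimeter plus a Coulomb energy, which is the form of the Ohta–Kawasaki functional [10][11]. The two kinds of links take the place of the two monomers of a copolymer.

## V. CONCLUSIONS

For the homogeneous Gaussian model with synchronous updates and converged variances, the tradeoff between convergence time and message complexity on a regular graph of degree at least three is bounded below by a straight line. On the torus, whenever $\ell^*$ exceeds a constant, we determined up to constant factors both the distance of the optimum from that line and the mean width of every optimal structure.

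We have not determined the constant in Theorem 2 or the optimal shapes. For $n\ll\xi$, Theorem 3 reduces the asymptotic design problem to the minimization of a lattice Ohta–Kawasaki energy. Irregular networks, where some links gain more from BP than others, remain open.
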